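# ON THE MINIMAX ESTIMATION OF A FINITE POPULATION COUNT WITH KNOWN FIRST N MOMENTS

Claude

*Autonomous unpublished manuscript*

A population of $N+m$ units contains a random number $K$ of marked units, and $N$ units are drawn without replacement. The first $N$ moments of $K$ are known, and the loss is squared error. For all large $N$ and all $m\ge2$ we determine, within absolute constant factors, the largest relative excess of the minimax risk over the Bayes risk. For fixed $m\ge 2$ its order is $N^{-(m-1)/2}$. Joshi's bound of order $N^{-1/2}$, proved for binomial sampling, thus holds uniformly over populations with at least two unsampled units, and for that class its order cannot be improved. The relative excess is bounded if and only if $N\ge4$ and $m\ge2$. The two binomial cases left open by Joshi are also settled.

## 1. Introduction

In this paper we find how far a theorem of Joshi [5] extends to sampling without replacement. Let $M=N+m$, and let $X$ be the number of marked units in the sample. Writing $(x)_j$ for the falling factorial, we have $\Pr(X=j\mid K=k)=h_j(k)$, where

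$$h_j(x)=\binom Nj\frac{(x)_j(M-x)_{N-j}}{(M)_N}=\binom Nj\binom m{x-j}\Big/\binom Mx .\tag{1}$$

An estimate is a vector $t=(t_0,\dots,t_N)$. Its risk under a prior $P$ is $R(t,P)=E_P(t_X-K)^2$, and the Bayes risk is $R(P)=\inf_tR(t,P)$. Let $\mathscr M(P)$ be the class of priors with the same first $N$ moments as $P$, or equivalently with the same distribution of $X$. Put

$$W(P)=\inf_t\sup_{P'\in\mathscr M(P)}R(t,P')-R(P),\qquad \rho_{N,m}=\sup_{P:\,W(P)>0}\frac{W(P)}{R(P)}\le\infty .$$

Let $\rho_{N,\infty}$ be the corresponding supremum for estimating $\Theta$ when $X$ is binomial $(N,\Theta)$.

The binomial problem was treated by Skibinsky [9], who recorded Robbins' conjecture that $\rho_{N,\infty}\to0$. Joshi [5] proved that

$$\rho_{N,\infty}\le\{4(2\pi)^{1/2}+o(1)\}N^{-1/2}.\tag{2}$$

He also showed that $\rho_{N,\infty}$ is finite for $N\ge5$, leaving $N=3,4$ undecided. Li and Yang [6], who quote (2) for the ratio, recently found the exponential base of a related absolute regret. The model (1) arises in empirical Bayes sampling inspection (Cressie and Seheult [1]), but we know of no earlier bound for $\rho_{N,m}$.

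The proof of (2) uses moments only up to order $N+2$. This suggests that $N^{-1/2}$ is the rate belonging to a population of $N+2$ units. We confirm this and find the rate for every larger population. Put

$$\Lambda=\frac{N+mN^{1/2}}{m^{3/4}M^{1/2}}\;2^m\binom{2M}{m}^{-1/2},\qquad \beta=\Big(\frac m{2N+m}\Big)^{1/2},\qquad T=(\pi\beta\log N)^{1/2}.$$

**THEOREM 1.** *There are positive absolute constants $c,C,N_0$ such that, for all $N\ge N_0$ and $m\ge2$,*

$$c\,\Lambda e^{-2T}\le\rho_{N,m}\le C\,\Lambda e^{-2T}.$$

**COROLLARY.** *Let $N\to\infty$.*

(i) *For fixed $m\ge2$, $\rho_{N,m}$ has exact order $N^{-(m-1)/2}$.*

(ii) *Eventually $\sup_{m\ge2}\rho_{N,m}=\rho_{N,2}$, and $c\le N^{1/2}\rho_{N,2}\le4(2\pi)^{1/2}+o(1)$.*

(iii) *If $N/M\to f\in(0,1)$, then $\rho_{N,m}^{1/M}\to2^{-f}(1+f)^{(1+f)/2}(1-f)^{(1-f)/2}$.*

So (2) holds, with the same constant, for all $m\ge2$, and its order is attained at $m=2$. It is not attained in the binomial model itself, where our upper bound is exponentially small (Section 5).

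**THEOREM 2.** *For integers $N,m\ge1$, $\rho_{N,m}$ is finite if and only if $N\ge4$ and $m\ge2$. Also $\rho_{3,\infty}=\infty$ and $\rho_{4,\infty}<\infty$.*

Below, $c$ and $C$ are positive absolute constants which may change, and $\asymp$ denotes equality within such factors. In Sections 2–4, $N$ is large and $m\ge2$.

## 2. Lower bound for the risk

The plan of the proof is as follows. As in [9], the risk of an estimate varies over $\mathscr M(P)$ only through the $(N+1)$st moment, whose coefficient is a multiple of the $N$th difference of the estimate. In this section we bound the risk below in terms of the change in that moment. We use geometric means under an arcsine law, an idea which goes back to Szegő (for moment spaces on $[0,1]$, see [2]). Section 3 shows that a large $N$th difference forces an improvement of this bound. Section 4 constructs priors for which both estimates are attained.

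Put

$$v=\frac{Nm}M,\qquad \tau=\frac m{v^{1/2}},\qquad \ell=\frac{(M^2-N^2)^{1/2}}2=\frac m{2\beta},$$

$$B=4^{-N}M^{3/4}m^{1/4}\Big\{\frac{(M+N)!}{m!}\Big\}^{1/2},\qquad D_0=2^N(1+mN^{-1/2}).$$

Then $\frac12\min(N,m)\le v\le\min(N,m)$ and $\ell\asymp\tau N^{1/2}$. Since $\binom{2M}M\asymp4^MM^{-1/2}$,

$$\Lambda\asymp\frac{BD_0}{\tau^2(M)_N}.\tag{3}$$

If $m\le N/2$, the inequality $\binom{2M}m\ge(2M/m)^m$ gives $\Lambda\le Cm^{3/4}(2m/M)^{(m-1)/2}$. If $m>N/2$, then $(M+N)!\,m!/M!^2\le3^N$, and (3) gives $\Lambda\le CN^{1/2}(3/4)^{N/2}$. Hence

$$\Lambda\le Ce^{-cv};\qquad \Lambda\asymp N^{-1/2}\ \ (m=2);\qquad \Lambda\le C/N\ \ (m\ge3).\tag{4}$$

Call a signed measure $\sigma$ on $\{0,\dots,M\}$ *null* if it annihilates all polynomials of degree at most $N$. Write $\|\sigma\|=\sum|\sigma_k|$ and $s=\sum k^{N+1}\sigma_k$, and extend $R(t,\cdot)$ linearly to signed measures. For null $\sigma$, (1) gives

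$$e_j:=\sum_kk\,h_j(k)\sigma_k=(-1)^{N-j}\binom Nj\frac s{(M)_N},\qquad R(t,\sigma)=-\frac{2sD(t)}{(M)_N},\tag{5}$$

where

$$D(t)=\sum_j(-1)^{N-j}\binom Njt_j=\sum_j(-1)^{N-1-j}\binom{N-1}j(t_{j+1}-t_j).\tag{6}$$

Let $V_j=\sum_kh_j(k)(k-t_j)^2|\sigma_k|$ and $V=\sum V_j=R(t,|\sigma|)$. The positive and negative parts of $h_j\sigma$ have equal mass. Two independent draws from the normalized measure $h_j|\sigma|$ therefore differ with probability at least $\frac12$, so its variance is at least $\frac14$. Thus for every $t$,

$$V\ge\|\sigma\|/4.\tag{7}$$

Let $\Pi(x)=\prod_{k=0}^M(x-k)$. Expansion at infinity shows that

$$\sum_k\frac{\sigma_k}{x-k}=\frac{q(x)}{\Pi(x)},\qquad q(x)=sx^{m-1}+\text{lower terms}.\tag{8}$$

We may suppose $s\ne0$. Let $\mu$ be the arcsine law on $I=[M/2-\ell,M/2+\ell]$, an interval familiar from the theory of discrete Chebyshev polynomials [8]. The integral $\int\log|x-y|\,d\mu(x)$ is at least $\log(\ell/2)$ for every complex $y$. For real $y$ it equals $\log(\ell/2)+G(y)$, where $G=0$ on $I$ and $G(y)=\operatorname{arccosh}(|y-M/2|/\ell)$ elsewhere.

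The function $G$ is concave on either side of $I$, and $G$ and $G'$ are bounded at distance one from $I$. The trapezoidal rule therefore gives

$$\sum_{k=0}^MG(k)=\int_0^MG+G(0)+O(1)=(M+1)\log(1/\beta)-N+O(1).$$

By Stirling's formula, $\exp\int\log|\Pi|\,d\mu\asymp(\ell/2)^mB$. On factorizing $q$ we obtain

$$\int\log|q/\Pi|\,d\mu\ge\log\frac{|s|}{\ell B}-C.\tag{9}$$

Boole's identity [7] states that for $a_k\ge0$ and $\lambda>0$, the set where $\sum a_k/(x-k)>\lambda$ has length $\sum a_k/\lambda$. For real $a_k$ it implies

$$\Big|\Big\{x:\Big|\sum\frac{a_k}{x-k}\Big|>\lambda\Big\}\Big|\le\frac4\lambda\sum|a_k|.\tag{10}$$

As $\mu(E)\le C(|E|/\ell)^{1/2}$, the left side of (9) is at most $\log(\|\sigma\|/\ell)+C$. With (7) this gives

$$|s|\le CBV.\tag{11}$$

This suffices for bounded $v$. Suppose now that $v\ge v_0$, a large absolute constant. For $x\in I$ put $\theta=x/M$ and $u=\{v\theta(1-\theta)\}^{1/2}$. If $u\ge1$, let $\mathscr J(x)=\{j:|j-N\theta|\le u\}$. If $u<1$, let $\mathscr J(x)$ be $\{0\}$ or $\{N\}$ according as $\theta<\frac12$ or $\theta>\frac12$. We claim that

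$$h_j(x)\ge cv^{-1/2},\qquad |j-Nx/M|\le v^{1/2}\qquad(j\in\mathscr J(x)).\tag{12}$$

With $b(y;n)=\binom ny\theta^y(1-\theta)^{n-y}$ for real $y$, we have

$$h_j(x)=b(j;N)\,b(x-j;m)/b(x;M).\tag{13}$$

If $u\ge1$, each argument $y$ lies in $[0,n]$ and within $\{n\theta(1-\theta)\}^{1/2}$ of $n\theta$. Stirling's formula gives $b(y;n)\asymp\{n\theta(1-\theta)\}^{-1/2}$, so $h_j(x)\asymp1/u$.

If $u<1$, take $\theta<\frac12$. Since $\theta(1-\theta)\ge N^2/4M^2$ on $I$, we have $M>2N$, and hence $\theta<4/N$. Then $h_0(x)\ge(1-8/N)^N\ge c$. This proves (12).

Let $Y$ have law $\mu$, and given $Y$ let $J$ be uniform on $\mathscr J(Y)$. Put

$$H=2E\log^+(|Y-t_J|/\tau).$$

**LEMMA 1.** *If $v\ge v_0$, then for every estimate $t$, null measure $\sigma$ and numbers $\omega_j\ge1$,*

$$\frac{|s|\tau^2}B\exp(H+E\log\omega_J)\le CV+C\sum_{j:\,\omega_j>1}\omega_j(V_j+\tau|e_j|).$$

PROOF. Measure sets of pairs $(x,j)$ with $j\in\mathscr J(x)$ by length times counting measure. With $z=(x-M/2)/\ell$, the density of $(Y,J)$ is at most $C/\{\ell v^{1/2}(1-z^2)\}$. The event $1-z^2<\eta$ has probability at most $C\eta^{1/2}$. Optimizing $\eta$, we see that a set $E$ has probability at most $C(|E|/\ell v^{1/2})^{1/3}$. So if $\Phi\ge0$ satisfies $|\{\Phi>\lambda\}|\le A/\lambda$ for all $\lambda>0$, then

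$$E\log^+\{\ell v^{1/2}\Phi(Y,J)/A\}\le C.\tag{14}$$

By (12), $J$ takes at most $C(Nv)^{1/2}$ values. Applying (14) to $\Phi=1/|x-t_j|$ gives

$$2E\log|Y-t_J|\ge2\log\tau+H-C.\tag{15}$$

Next, by (8) and partial fractions,

$$F_j(x):=h_j(x)(x-t_j)^2\frac{q(x)}{\Pi(x)}=e_j+\sum_k\frac{h_j(k)(k-t_j)^2\sigma_k}{x-k}.$$

For given $j$, (12) confines $x$ to an interval of length $2\tau$. By (10) we may thus apply (14) to $\Phi=\omega_j|F_j(x)|$, with $A=C\sum\omega_j(V_j+\tau|e_j|)$. Bounding $E\log\Phi$ below by (9), (12) and (15), we find that the left side in the lemma is at most $CA$.

Finally, since $\tau2^N/D_0\le Cv^{1/2}$, (3)–(5) give

$$\tau\sum|e_j|\le Cv^{1/2}e^{-cv}\,|s|\tau^2/B .$$

For large $v_0$ this term can be absorbed on the left. ∎

## 3. Upper bound for the ratio

Fix $P$ and let $f_j=P(X=j)$. If some $f_j=0$, every $P'\in\mathscr M(P)$ vanishes at $j,\dots,j+m$. Then (8) forces $P'=P$, and $W(P)=0$. We therefore assume that all $f_j>0$.

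Let $t$ be the Bayes estimate, so that $j\le t_j\le j+m$. The likelihood ratio

$$\frac{h_{j+1}(k)}{h_j(k)}=\frac{N-j}{j+1}\cdot\frac{k-j}{m+1-(k-j)}\tag{16}$$

increases with $k$, so $t_j$ is nondecreasing. By (6) and the unimodality of the binomial coefficients,

$$|D(t)|\le2^{N-1}+m\max_j\binom{N-1}j\le CD_0.\tag{17}$$

Let $P'$ maximize $R(t,\cdot)$ on $\mathscr M(P)$. Put $\sigma=P'-P$ and $U=R(t,P)+R(t,P')$, so that $V\le U$. We may assume $s\ne0$. With $\Gamma=R(t,\sigma)/U$ we have

$$\frac{W(P)}{R(P)}\le\frac{2\Gamma}{1-\Gamma}.\tag{18}$$

By (3) and (5), $\Gamma\asymp\Lambda S_1S_2$, where $S_1=|s|\tau^2/(BU)$ and $S_2=|D(t)|/D_0$. In view of (4), it suffices to prove

$$S_1S_2\le Ce^{-2T}.\tag{19}$$

Both factors are bounded, by (11), Lemma 1 and (17). Put

$$\varepsilon=(\log N)^{-2},\qquad w=N^{2/3}.$$

If $m\le\varepsilon N$, then $T\le C$ and (19) follows. Assume from now on that $m>\varepsilon N$, so that $v\ge\varepsilon N/2$.

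Write $\hat x=(x-M/2)/m$ and $\xi_j=(j-N/2)/v$. Expand the logarithm of (16) and sum. If $|\hat k|,|\xi_i|,|\xi_j|\le r\le\frac18$, this gives

$$\log\{h_j(k)/h_i(k)\}=(j-i)\{4\hat k-2\xi_i-2\xi_j+O(r^3+v^{-1})\}.\tag{20}$$

Suppose that $f_j<Ue^{-2w}/m^2$ whenever $w\le j-N/2\le2w$. Take $\omega_j=e^w$ for these $j$, and $\omega_j=1$ otherwise. We have $V_j+\tau|e_j|\le4m^2f_j$, and $J$ falls in this range with probability at least $cw/N$. Lemma 1 then gives $S_1\le C\exp(-cN^{1/3})$, which implies (19). The same argument applies to the left of $N/2$. So we may assume that there are indices $j_\pm$ with

$$w\le\pm(j_\pm-N/2)\le2w,\qquad f_{j_\pm}\ge Ue^{-2w}/m^2.$$

Note that $\xi_{j_\pm}=o(\varepsilon)$. With a small absolute constant $b_0\le1/40$, put

$$b_\pm=\min\{b_0,\max(0,\pm\hat t_{j_\pm})\},\qquad\delta=4(b_++b_-)+16\varepsilon .$$

**LEMMA 2.** *$H\ge\pi^{-1}\beta(\delta-C_2\delta^3)\log(\varepsilon^2v)-C$, where $C_2$ does not depend on $b_0$.*

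PROOF. Write $b=b_+$. We show that, for an absolute constant $C_1$, we have $|\hat Y-\hat t_J|\ge\varepsilon$ whenever $\hat Y$ lies in $[0,2b-C_1b^3]$ and outside a set of length $O(\varepsilon)$. We may assume $b\ge10\varepsilon$.

Given $X=j_+$, the variable $\hat K$ has range at most one and mean at least $b$. Hence $\hat K\ge b-\varepsilon$ with probability at least $\varepsilon/2$. Consider the indices with

$$\varepsilon\le\xi_j\le2b-C_1b^3-4\varepsilon.\tag{21}$$

If $k_0$ is the least integer with $\hat k_0\ge b-\varepsilon$, and $C_1$ is large, (20) gives $h_j(k_0)/h_{j_+}(k_0)\ge e^{v\varepsilon^2}$. By the monotone likelihood ratio,

$$f_j\ge\tfrac12\varepsilon e^{v\varepsilon^2}f_{j_+}\ge Ue^w/m^2.$$

Since $R(P)\le U$, it follows that $\operatorname{Var}(\hat K\mid X=j)\le e^{-w}$.

Call an index in (21) *close* if $|\hat t_j-\xi_j|\le2\varepsilon$. Let $i<i'$ be close, and let $i\le j<i'$. By monotonicity, $|\hat t_j|$ and $|\hat t_{j+1}|$ are at most $1/16$. Both posteriors thus give probability at least $\frac12$ to $|\hat K|\le\frac18$. By (20) they agree on that set within constant factors. Integrating the inequality

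$$(\hat t_{j+1}-\hat t_j)^2\le2(\hat K-\hat t_j)^2+2(\hat K-\hat t_{j+1})^2$$

over the set gives $\hat t_{j+1}-\hat t_j\le Ce^{-w/2}$. Hence $\hat t_{i'}-\hat t_i\le\varepsilon$ and $\xi_{i'}-\xi_i\le5\varepsilon$. Since $|\hat Y-\xi_J|\le v^{-1/2}\le\varepsilon$, our assertion follows.

The same holds on the left, with $b_-$. The density of $\hat Y$ is at least $2\beta/\pi$ on $(-\frac12,\frac12)$, and $(\varepsilon m/\tau)^2=\varepsilon^2v$. Adding the two contributions to $H$, and using $\varepsilon\log N\le1$, gives the lemma. ∎

**LEMMA 3.** *If $b_+<b_0$ and $b_-<b_0$, then $S_2\le C(e^{-\pi^2/\delta}+N^{-1})$.*

PROOF. Let $\mathscr K$ be the interval $-b_--2\varepsilon\le\hat k\le b_++2\varepsilon$, and let $k_c$ be its midpoint. Its length is $m\delta/4$.

Given $X=j_+$, the odds of $\hat K>b_++2\varepsilon$ against $\hat K\le b_++\varepsilon$ are at most $2/\varepsilon$. By (16), each unit decrease of $X$, down to $j_-$, multiplies these odds by at most $e^{-c\varepsilon}$. The left tail is treated alike. So for $|j-N/2|\le w/2$ the posterior mass outside $\mathscr K$ is $O(N^{-2})$. Thus $t_j=y(j)+O(mN^{-2})$, where

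$$y(z)=\frac1{Z(z)}\sum_{k\in\mathscr K}kp_k(z),\qquad Z(z)=\sum_{k\in\mathscr K}p_k(z),\qquad p_k(z)=P_k\binom m{k-z}\Big/\binom Mk .$$

Let $z=x+iu$ with $|x-N/2|\le w/2$ and $|u|\le u_0:=\pi/\delta-1$. If $\psi$ is the digamma function, the logarithmic derivative of $\binom m{k-z}$ is

$$\eta_k(z)=\psi(k-z+1)-\psi(m-k+z+1).$$

From $\psi'(\zeta)=\zeta^{-1}+O(|\zeta|^{-2})$ we obtain

$$p_k(z)=p_k(x)e^{iu\eta_k(x)+O(u^2/m)},\qquad|\eta_k(z)-\eta_{k'}(z)|\le C|\hat k-\hat k'|,$$

$$\eta_k(x)-\eta_{k'}(x)=4(\hat k-\hat k')\{1+O(\delta^2)\}.$$

Put $\alpha_k=4\pi(\hat k-\hat k_c)/\delta\in[-\pi/2,\pi/2]$, and let $E_x$ denote the mean with weights $p_k(x)/Z(x)$. Then

$$|Z(z)|/Z(x)=\big|E_x\exp[i(u\delta/\pi)\alpha_k\{1+O(\delta^2)\}]\big|+o(\delta).$$

For small $b_0$ the phases are at most $\pi/2-\delta/3$ in modulus, so this ratio is at least $\delta/4$. Hence $y$ is analytic in the rectangle, and $|y-k_c|\le Cm$ there.

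On the lines $|u|=u_0$, the ratio is also at least $|E_xe^{i\alpha_k}|-C\delta$. Since $|2\alpha/\pi-\sin\alpha|\le\cos\alpha$ for $|\alpha|\le\pi/2$, we have $|E_xe^{i\alpha_k}|\ge|\bar\alpha|/\pi$, where

$$\bar\alpha=E_x\alpha_k=4\pi\{y(x)-k_c\}/(m\delta).$$

Therefore $|Z(z)|\ge c(\delta+|\bar\alpha|)Z(x)$ on these lines. The identity

$$y'=\frac1{2Z^2}\sum_{k,k'}(k-k')(\eta_k-\eta_{k'})p_kp_{k'}$$

gives $|y'(z)|\le Cy'(x)|Z(x)/Z(z)|^2$. Consequently

$$\int|y'(x\pm iu_0)|\,dx\le Cm\delta\int_{-\infty}^\infty\frac{d\bar\alpha}{(\delta+|\bar\alpha|)^2}\le Cm.\tag{22}$$

Now integrate $\binom{N-1}z\{y(z+1)-y(z)\}\,\pi/\sin\pi z$ around the rectangle with horizontal sides $u=\pm u_0$ and vertical sides through the half-integers nearest to $N/2\pm w/4$. On this contour $|\binom{N-1}z|\le C\binom{N-1}x$. By (22), the horizontal sides contribute at most $Cm2^NN^{-1/2}e^{-\pi u_0}$.

The residues are, up to a common sign, the central terms of the second sum in (6), with $y$ in place of $t$. The vertical sides, the remaining terms of (6), and the replacement of $t$ by $y$ contribute $O(m2^NN^{-2})$. The lemma follows. ∎

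We can now prove (19). Put $T_1^2=\pi\beta\log(\varepsilon^2v)$, so that $T_1=T-o(1)$. Put $\delta_1=\delta-C_2\delta^3$, which is at least $\delta/2$ for small $b_0$. Lemmas 1 and 2 give

$$S_1\le C\exp(-T_1^2\delta_1/\pi^2).$$

If $b_+$ or $b_-$ equals $b_0$, this is at most $Ce^{-2T}$. Otherwise Lemma 3 applies, and

$$\frac{T_1^2\delta_1}{\pi^2}+\frac{\pi^2}\delta\ge\frac{T_1^2\delta_1}{\pi^2}+\frac{\pi^2}{\delta_1}-C\ge2T_1-C.$$

This proves (19), and with it the upper bound in Theorem 1.

## 4. Priors attaining the bound

We first construct null measures with little mass near $M/2$.

**LEMMA 4.** (a) *There is a null $\sigma$ with $\|\sigma\|\le1$ and $s\ge cB$.*

(b) *If $v$ exceeds an absolute constant, $0<a\le\frac12$ and $v^{-4}\le\gamma\le v^{-1}$, there is a null $\sigma$ with*

$$\|\sigma\|\le1,\qquad\sum_{|k-M/2|\le a\ell}|\sigma_k|\le\gamma,\qquad s\ge cB\gamma^{(2/\pi)\arcsin a}.$$

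PROOF. For (b), put $L=\log(1/\gamma)$, $r=1-L^{-2}$ and $d=\lceil3L^3\rceil$, so that $d^2\le v$. Let $g(z)=\sum g_lz^l$, with $g_0>0$, be the outer function in the unit disc whose modulus at $e^{i\phi}$ is $\gamma$ when $|\cos\phi|\le a+1/L$, and is $1$ otherwise. Its coefficients are real, $|g_l|\le1$, and $g_0\ge c\gamma^{(2/\pi)\arcsin a}$.

When $|\cos\phi|\le a$, the Poisson formula gives $|g(re^{i\phi})|\le\gamma^{1-C/L}\le C\gamma$. Also $\sum_{l>d}r^l\le\gamma$. Define a polynomial $\chi$ of degree $d$ by

$$\chi(\cos\phi)=\sum_{l=0}^dg_lr^l\cos(d-l)\phi .$$

Then $|\chi|\le2$ on $[-1,1]$, $|\chi|\le C\gamma$ on $[-a,a]$, and the leading coefficient is $2^{d-1}g_0$. For (a), take $d=0$ and $\chi=1=g_0$.

Let $Q_i$ be the orthonormal polynomials for counting measure on $\{0,\dots,M\}$. On this set they satisfy [3]

$$(x-M/2)Q_i=A_{i+1}Q_{i+1}+A_iQ_{i-1},\qquad A_i^2=\frac{i^2\{(M+1)^2-i^2\}}{4(4i^2-1)}.$$

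The $A_i$ decrease for $i\ge1$, and $A_{M+1}=0$. With $n=N+1$ we have $\ell\le2A_n\le C\ell$. Put

$$z_k=(k-M/2)/(2A_n),\qquad\sigma_k=\chi(z_k)Q_{n+d}(k).$$

This measure is null, by orthogonality.

The recurrence matrix restricted to indices $i\ge n-1$ has norm at most $2A_n$. By the spectral theorem, $\sum_kp(z_k)^2Q_{n+d}(k)^2\le\max_{[-1,1]}p^2$ whenever $\deg p\le d+1$. Hence $\sum(1+z_k^2)\sigma_k^2\le8$. By Schwarz's inequality $\|\sigma\|\le C\ell^{1/2}$, and the mass of $|\sigma|$ on $|z_k|\le a$ is at most $C\gamma\ell^{1/2}$. Lastly,

$$s\ge\tfrac12g_0(M+1)^{1/2}\prod_{i=1}^nA_i\prod_{i=n+1}^{n+d}\frac{A_i}{A_n}\ge cg_0\ell^{1/2}B.$$

Here we used $A_i/A_n\ge1-Cd/v$ in the last product, and

$$(M+1)\prod_{i\le n}A_i^2\asymp16^{-N}\frac{(M+N+2)!}{(m-1)!}\asymp\ell B^2.$$

Dividing $\sigma$ by $C\ell^{1/2}$ completes the proof. ∎

Our priors are proportional to $P^\pm=\nu+\sigma_\pm$, where $\nu\ge0$ and $\sigma_\pm$ are the positive and negative parts of $\sigma$. These measures have the same mass and the same first $N$ moments. Normalization does not affect the ratio, so we omit it. Let $t^\pm$ be their Bayes estimates, chosen with $j\le t_j^\pm\le j+m$. By (5),

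$$R(P^+)\le R(P^-)-\frac{2sD(t^-)}{(M)_N},\qquad R(P^-)\le R(P^+)+\frac{2sD(t^+)}{(M)_N}.$$

The minimax risk is at least $\max R(P^\pm)$. So if $R(P^\pm)\le C\tau^2$, and $D(t^+)$ and $D(t^-)$ have the same sign, then

$$\rho_{N,m}\ge c\Lambda\cdot\frac sB\cdot\frac{\min|D(t^\pm)|}{D_0}.\tag{23}$$

Write $f_j(\nu)=\sum h_j(k)\nu_k$, and let $t^\nu_j$ be the posterior mean under $\nu$. When $f_j(\nu)>0$,

$$|t^\pm_j-t_j^\nu|\le m\,f_j(|\sigma|)/f_j(\nu).\tag{24}$$

We shall also use the fact that the unbiased estimate $MX/N$ has variance at most $\tau^2$. Put $j_0=\lfloor N/2\rfloor$.

**Case 1: $2\le m\le\varepsilon N$.** Let $\mathscr L$ be a periodic set of integers in which $j_0$ and $j_0+m+1$ are consecutive. Its gaps all equal $m+1$ if $m$ is odd, and are alternately $m+1$ and $m-1$ if $m$ is even. The period is even and at most $2m$. Let $t_j^0$ be the mean of the one or two points $k\in\mathscr L\cap[j,j+m]$, with weights $\binom m{k-j}$.

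Let $\Sigma_i$ be the sum of $\binom{N-1}j$ over $j\equiv j_0+i$, modulo the period. By unimodality, any two of these sums differ by at most $\binom{N-1}{j_0}\le\Sigma_0$. Hence $\Sigma_i\le2\Sigma_0$, and $m\Sigma_0\ge cD_0$.

The increment $t^0_{j+1}-t_j^0$ equals $m+1$ at $j\equiv j_0$. For odd $m$ it vanishes elsewhere, so $|D(t^0)|=(m+1)\Sigma_0$. For even $m$ there are three further increments in each period, and (6) gives

$$\pm D(t^0)=(m+1)\Sigma_0+\frac{m-1}{m+1}\{(m-1)\Sigma_m-\Sigma_{m-1}-\Sigma_{m+1}\}.$$

This is at least $(m-3)\Sigma_0$ for $m\ge4$, and is asymptotic to $8\Sigma_0/3$ for $m=2$. In every case $|D(t^0)|\ge cD_0$.

Fix a small absolute constant $\eta>0$. Take $w_1=C(N\log m)^{1/2}$, with $C$ so large that

$$m\sum_{|j-N/2|>w_1}\binom Nj\le\eta2^N.$$

Put $\gamma=m^{-3}$ and $a=(w_1+3m/2)/\ell$. Then $a\log m\le C$. If $m$ exceeds an absolute constant, take $\sigma$ from Lemma 4(b). Otherwise take $\gamma$ times the measure of Lemma 4(a). In either case $s\ge cB$, and $|\sigma|$ has mass at most $\gamma$ on $|k-M/2|\le a\ell$. Define

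$$\nu_k=\eta^{-1}m^{-2}2^{-N}\binom Mk\qquad(k\in\mathscr L,\ |k-M/2|\le w_1+m/2),$$

and $\nu_k=0$ otherwise.

For $|j-N/2|\le w_1$ we have $t_j^\nu=t_j^0$ and $f_j(\nu)\ge\eta^{-1}m^{-2}2^{-N}\binom Nj$. The sum of $f_j(|\sigma|)$ over these $j$ is at most $\gamma$. By (24) and the choice of $w_1$,

$$|D(t^\pm)-D(t^0)|\le2\eta2^N,$$

which is at most $\frac12|D(t^0)|$ for small $\eta$.

To bound the Bayes risks, use the estimate $t_j^\nu$ when $f_j(\nu)>0$, and $Mj/N$ otherwise. Under $\nu$ it errs only at those $j$ for which two atoms are possible. Their weights $\binom m{k-j}$ sum to $m+1$, so the risk under $\nu$ is at most $(m+1)/\eta$. Under $|\sigma|$ the risk is at most $\gamma m^2+\tau^2$. Thus $R(P^\pm)\le C\tau^2$, and (23) gives $\rho_{N,m}\ge c\Lambda$.

**Case 2: $m>\varepsilon N$.** Now let $\delta=\min(\delta_0,\pi^2/T)$, where $\delta_0$ is a small absolute constant. Then $\delta\ge c(\log N)^{-1/2}$. Take $\sigma$ from Lemma 4(b), with $\gamma=1/v$ and $a\ell=m(\delta/4+2\delta^2)$. This gives

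$$s\ge cB\exp\{-T^2\delta(1+C\delta)/\pi^2\}\ge cBe^{-T}.\tag{25}$$

Let $k_2$ be the integer nearest to $M/2+m\delta/8$, and let $k_1=M-k_2$. The measure $\nu$ has masses $\nu_1,\nu_2$ at these two points. Put $\lambda_j=\log\{\nu_2h_j(k_2)/\nu_1h_j(k_1)\}$, with $\lambda_j=-\infty$ for $j<k_2-m$ and $\lambda_j=\infty$ for $j>k_1$. By (20), $\delta':=\lambda_{j_0+1}-\lambda_{j_0}=\delta+O(\delta^3)$. Choose the masses so that

$$\lambda_{j_0}=-\delta'/2,\qquad f_{j_0}(\nu)=1/v.$$

We may take $t_j^\nu=k_1+(k_2-k_1)F(\lambda_j)$ for all $j$, where $F(x)=1/(1+e^{-x})$.

By (16), $\lambda_j$ is nondecreasing, and $\lambda_{j_0+i}=\delta'(i-\frac12)+O(m^{-1}\log^4N)$ for $|i|\le\log^2N$. The increments of $F(\lambda_j)$ outside this range total $O(1/N)$. Hence (6) gives

$$\pm D(t^\nu)=(k_2-k_1)\binom{N-1}{j_0}\{S+O(N^{-1/2})\},$$

where, by Poisson summation,

$$S=\sum_{i\in\mathbb Z}(-1)^i\{F(\delta'(i+\tfrac12))-F(\delta'(i-\tfrac12))\}=\frac{4\pi}{\delta'}\sum_{l\ge0}\frac{(-1)^l}{\sinh\{(2l+1)\pi^2/\delta'\}}.$$

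It follows that

$$|D(t^\nu)|\ge cD_0e^{-\pi^2/\delta}\ge cD_0e^{-T}.\tag{26}$$

We need two further estimates. By (20), for $|\xi_j|\le\delta$,

$$\nu_2h_j(k_2)\asymp v^{-1}\exp[(j-j_0)\{\delta/2-2\xi_j+O(\delta^3)\}],\tag{27}$$

and symmetrically for $k_1$. Hoeffding's inequality [4], applied to the smaller of the sample and its complement, gives

$$\Pr(|\xi_X-\hat k|\ge x\mid K=k)\le2e^{-vx^2}.\tag{28}$$

Let $|j-N/2|\le w$. Then $f_j(\nu)\ge cv^{-1}e^{\delta|j-j_0|/4}$ by (27). Also $f_j(|\sigma|)\le Cv^{-3/2}$: for $|k-M/2|\le a\ell$ we have $h_j(k)\le Cv^{-1/2}$ by (13), and the other $k$ are covered by (28). We use (24) for these $j$ and the binomial tail bound for the rest. This yields

$$|D(t^\pm)-D(t^\nu)|\le CD_0\delta^{-1}v^{-1/2},$$

which is negligible compared with (26).

To bound the Bayes risks, use the estimate $Mj/N$ when $|\xi_j|>\delta/4+\delta^2$. For the other $j$, use $k_1$ if $j\le j_0$ and $k_2$ if $j>j_0$.

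By (27) and the log-concavity of $h_j(k_2)$ in $j$, the atom at $k_2$ gives mass at most $C/(v\delta)$ to $j\le j_0$. It gives mass at most $Ce^{-cv\delta^3}$ to $|\xi_j|>\delta/4+\delta^2$. Its contribution to the risk is therefore at most

$$C\delta m^2/v+CM^2e^{-cv\delta^3}\le C\tau^2,$$

and the same holds for $k_1$. By (28), the risk under $|\sigma|$ is at most $\tau^2+\gamma m^2+2M^2e^{-v\delta^4}\le C\tau^2$.

Now (23), (25) and (26) give $\rho_{N,m}\ge c\Lambda e^{-2T}$. Theorem 1 is proved. ∎

## 5. Limits for large N and for large m

The Corollary follows from Theorem 1, (4) and Stirling's formula, except for the constant in (ii). To obtain that constant let $m=2$. By (8), $|\sigma_k|=\binom Mk|s(k-x_0)|/M!$ for some real $x_0$. The mean absolute deviation of the binomial $(M,\frac12)$ law about its median is asymptotic to $(M/2\pi)^{1/2}$. Hence

$$\|\sigma\|\ge\{1+o(1)\}\,|s|\,2^{N+2}(N/2\pi)^{1/2}/M!.$$

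By (17), $|D(t)|\le\{1+o(1)\}2^{N-1}$. So (5) and (7) give

$$\Gamma\le\frac{16|sD(t)|}{M!\,\|\sigma\|}\le\{2+o(1)\}(2\pi/N)^{1/2},$$

and (18) yields the constant $4(2\pi)^{1/2}$.

The upper bound also passes to the binomial model. There the minimax risk is the Bayes risk of a least favourable prior with the given moments [9]. For any prior of $\Theta$, let $K$ be binomial $(M,\Theta)$. Then $X$ is binomial $(N,\Theta)$, equality of the first $N$ moments is preserved, and $E(K/M-\Theta)^2\le1/4M$. The Bayes risks for $K/M$ thus converge to those for $\Theta$. Therefore

$$\rho_{N,\infty}\le\liminf_{m\to\infty}\rho_{N,m}=O(N^{1/2}2^{-N}).$$

## 6. Boundedness of the ratio

We now prove Theorem 2. Note that (7) and (18) hold for all $N$ and $m$.

Any $N+2$ points carry a null measure $\sigma$ with alternating signs, namely their divided difference. Suppose that the points of one sign are more than $m$ apart. Under that part of $\sigma$, $X$ determines $K$, and the Bayes risk is zero. The measure $|\sigma|/2$ has the same moments, and its Bayes risk is positive by (7). Hence $\rho_{N,m}=\infty$.

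For $m=1$, the whole of $\{0,\dots,M\}$ is such a set of points. For $N=1,2,3$ we may use, respectively,

$$\{0,1,M\},\qquad\{0,1,2,M\},\qquad\{0,1,2,M-1,M\}.$$

Now let $N\ge4$ and $m\ge2$. By (7), the ratio $|R(t,\sigma)|/R(t,|\sigma|)$ is continuous on the compact set of $t\in[0,M]^{N+1}$ and null $\sigma$ with $\|\sigma\|=1$. By (18), it suffices to show that it never equals one.

If it did, $t$ would have zero risk under $\sigma_+$, say. The atoms of $\sigma_+$ would then be more than $m$ apart. A nonzero null measure has at least $N+1$ sign changes, so we can select $N+2$ points at which $\sigma$ alternates. At least three of them are positive. Each gap between consecutive positive ones contains at least $m-1$ unselected integers. But only $m-1$ points of $\{0,\dots,M\}$ are unselected, a contradiction.

For the binomial model with $N=3$, let $P$ put equal masses at $\eta$ and $1-\eta$. Let $P'$ put mass $4\eta(1-\eta)$ at $\frac12$ and divide the rest equally between $0$ and $1$. Their first three moments agree. The estimate $(0,0,1,1)$ has risk function $4\theta^2(1-\theta)^2$, so $R(P)\le4\eta^2$. The outcome $X=0$ alone gives $R(P')\ge c\eta$ for small $\eta$. Hence $\rho_{3,\infty}=\infty$.

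Finally let $N=4$ and $t\in[0,1]^5$. The risk function $r(\theta)$ is a nonzero, nonnegative polynomial on $[0,1]$ of degree at most five. We use the classical construction of Bernstein and Szegő [10]. By the Fejér–Riesz theorem,

$$r\{(1+\cos\phi)/2\}=|g(e^{i\phi})|^2,$$

where $g=\sum_{l=0}^5g_lz^l$ is real and has no zeros in the open unit disc. Put $\kappa=|g_5/g_0|\le1$. This is continuous in $t$, because $2g_0g_5$ is the coefficient of $\cos5\phi$ in $r$, and $g_0^2$ is the geometric mean (Mahler measure) of that cosine polynomial.

If $\kappa=1$, then $r$ has five zeros in $[0,1]$, counted with multiplicity. An interior zero forces $t$ to be constant and $r$ to be quadratic. A zero at $0$ has order at most two, since $r\ge(1-\theta)^4(\theta-t_0)^2$, and the same holds at $1$. Hence $\max_t\kappa<1$.

The function $p=\operatorname{Re}\{e^{-5i\phi}g(e^{i\phi})^2\}$ is a quintic in $\theta$ with $|p|\le r$. Its coefficient of $\cos5\phi$ is $g_0^2+g_5^2$. If $\sigma$ annihilates quartics, it follows that

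$$\Big|\int r\,d\sigma\Big|=\frac{2\kappa}{1+\kappa^2}\Big|\int p\,d\sigma\Big|\le\frac{2\kappa}{1+\kappa^2}\int r\,d|\sigma|.$$

The argument for (18) now gives $\rho_{4,\infty}<\infty$. ∎

## REFERENCES

[1] CRESSIE, N. and SEHEULT, A. (1985). Empirical Bayes estimation in sampling inspection. *Biometrika* **72** 451–458.

[2] GAMBOA, F. and LOZADA-CHANG, L.-V. (2004). Large deviations for random power moment problem. *Ann. Probab.* **32** 2819–2837.

[3] GAUTSCHI, W. (2004). *Orthogonal Polynomials: Computation and Approximation.* Oxford Univ. Press.

[4] HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

[5] JOSHI, V. M. (1975). On the minimax estimation of a random probability with known first N moments. *Ann. Statist.* **3** 680–687.

[6] LI, X. and YANG, C. (2026). Recalibrating many questions with few labels: minimax rates and identification limits. arXiv:2610.18488.

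[7] LOOMIS, L. H. (1946). A note on the Hilbert transform. *Bull. Amer. Math. Soc.* **52** 1082–1086.

[8] RAKHMANOV, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.* **187** 1213–1228.

[9] SKIBINSKY, M. (1968). Minimax estimation of a random probability whose first N moments are known. *Ann. Math. Statist.* **39** 492–501.

[10] SZEGŐ, G. (1975). *Orthogonal Polynomials* (4th ed.). Amer. Math. Soc., Providence.
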